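# Asymmetry tests for bifurcating autoregressive processes with missing genealogy: lower bounds and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asymmetry tests for a Gaussian bifurcating autoregressive process when only the unordered values of generation $n$ are recorded. The observed cells form a supercritical two-type Galton–Watson tree with positive mean matrix and growth rate $\pi$. Around a symmetric model with slope $0<|b|<1$, we prove that no test detects a change $o(|b|^n)$ of the intercepts or $o(b^{2n})$ of the slopes. We then assume that the reproduction law treats both types alike, and that the parameters lie in a compact set with slopes bounded by $\gamma<1$ and mean slope away from zero. If $\pi\gamma^8\neq1$, the minimax separation rate is $\max(\gamma^n,\pi^{-n/8})$ for the fixed points, and its square for the slopes. At $\pi\gamma^8=1$ our bounds on this rate differ by a factor $n^{1/8}$.

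## 1. Introduction

The bifurcating autoregressive process (BAR) of Cowan and Staudte (1986) describes how a trait is passed down a tree of dividing cells. The founder carries the label $1$, and cell $k$ has an *even* daughter $2k$ and an *odd* daughter $2k+1$. In the asymmetric model of order one,
$$X_{2k}=a+bX_k+\varepsilon_{2k},\qquad X_{2k+1}=c+dX_k+\varepsilon_{2k+1}.\tag{1}$$

Symmetry tests were built by Guyon (2007) for complete trees, by Delmas and Marsalle (2010) for Galton–Watson (GW) trees, and by de Saporta, Gégout-Petit and Marsalle (2012) when the observed cells form a two-type GW process. The last paper is our starting point. It considers the hypotheses
$$\mathbf H_0^c:\ (a,b)=(c,d),\qquad \mathbf H_0^f:\ \frac a{1-b}=\frac c{1-d}.$$
Its Wald statistics rest on estimators with errors of order $\pi^{-n/2}$, where $\pi$ is the growth rate of the observed tree. This order does not depend on the slopes. Later work covers several trees (de Saporta et al., 2014) and nonlinear models (Bitseki Penda and Olivier, 2017). All these tests require the mother and the type of each observed cell.

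We ask how far such results extend when this information is missing too. The data are then a *snapshot*: the unordered values of generation $n$. Flow cytometry yields data without genealogy and has been proposed for assessing asymmetric division (Caudo et al., 2025). We take the noise Gaussian, which is a special case of the assumptions of de Saporta et al. (2012).

Our main result, Theorem 3.3, holds for every observation process allowed in that paper. Around a symmetric model with $0<|b|<1$, changes $o(|b|^n)$ of $a,c$ and $o(b^{2n})$ of $b,d$ have a vanishing effect on the law of the snapshot in total variation. The bound does not depend on how fast the population grows, and its exponent tends to zero as $|b|\to1$.

Theorems 4.3 and 4.5 show when this bound is sharp. They assume a symmetric observation process, and a compact parameter set on which $\max(|b|,|d|)\le\gamma$ and $b+d\ne0$. The smallest detectable differences then have the following orders.

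| | fixed points | slopes |
|---|---|---|
| $\pi\gamma^8<1$ | $\pi^{-n/8}$ | $\pi^{-n/4}$ |
| $\pi\gamma^8>1$ | $\gamma^n$ | $\gamma^{2n}$ |

At $\pi\gamma^8=1$ we determine these orders only up to factors $n^{1/8}$ and $n^{1/4}$.

It is well known that averages over a generation can be dominated by fluctuations inherited from the first ancestors; see Adamczak and Miłoś (2015) and Bitseki Penda and Delmas (2022). Ren, Song and Zhang (2013) obtain one such transition for each Hermite degree in Ornstein–Uhlenbeck superprocesses. These theorems describe particular statistics and do not exclude better ones.

The closest impossibility results we know of are the following. Mossel and Peres (2003) show, for finite state spaces, that the snapshot forgets the root below the Kesten–Stigum threshold, which reads $\pi b^2=1$ here. Our bound is of interest above that threshold. Ané, Ho and Roch (2017) show that the mean of an Ornstein–Uhlenbeck process on a *known* tree is estimated slowly above the threshold, whereas contrasts between relatives estimate the covariance parameters at the usual rate. In a snapshot these contrasts are unavailable, and we must prove that nothing replaces them. The other exponent, $1/8$, comes from the theory of normal mixtures with unknown variance (Chen and Chen, 2003).

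To prove Theorem 3.3, we cancel the effect of the asymmetry on finitely many empirical moments by moving a few early ancestors. The cost of this move is controlled by the localized integration by parts of Malliavin calculus (Nualart, 2006). We then show that the remaining displacement of the cells cannot be seen in an unordered sample. This step uses smoothing estimates of the kind developed by Roos (2010). Related bounds for unordered samples are given by Han and Niles-Weed (2024).

Section 2 fixes the notation. Section 3 proves the main lower bound. Section 4 constructs the tests and establishes their optimality, and Section 5 draws consequences for experiments.

## 2. Notation

Generation $n$ is $\mathbb G_n=\{2^n,\dots,2^{n+1}-1\}$. We write $\delta_k=1$ if cell $k$ is observed and $\delta_k=0$ otherwise. Set $\mathbb G_n^*=\{k\in\mathbb G_n:\delta_k=1\}$ and $\mathbb T_n^*=\bigcup_{g\le n}\mathbb G_g^*$. Let $\overline{\mathcal E}$ be the event that no $\mathbb G_n^*$ is empty, and $\mathbb P_{\overline{\mathcal E}}=\mathbb P(\cdot\mid\overline{\mathcal E})$. The snapshot $\mathcal S_n$ is the multiset $\{X_k:k\in\mathbb G_n^*\}$.

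The ancestral line of $k\in\mathbb G_n$ is $k_0=1,k_1,\dots,k_n=k$. For $k,l\in\mathbb G_n$, let $\ell(k,l)$ be the number of generations back to their last common ancestor.

The standard normal density is $\varphi$. For real $v$, the Hermite polynomials are defined by
$$e^{zx-z^2v/2}=\sum_{i\ge0}H_i(x;v)\frac{z^i}{i!}.$$
They are monic and satisfy $H_i'=iH_{i-1}$. If $Z\sim\mathcal N(0,w)$, then $\mathbb EH_i(x+Z;v)=H_i(x;v-w)$. For $v>0$ they form an orthogonal basis of $L^2(\mathcal N(0,v))$, with squared norms $i!\,v^i$.

The letter $C$ denotes constants that do not depend on $n$.

## 3. Undetectable asymmetry

### 3.1. Model and assumptions

We have $\delta_1=1$, and the daughters of a missing cell are missing. Independently of the other cells, an observed cell of type $i$ ($0$ for even, $1$ for odd) has $j_0$ even and $j_1$ odd observed daughters with probability $p^{(i)}(j_0,j_1)$. Let $\mathbf P$ be the mean matrix of this GW process. The following assumptions hold throughout the paper.

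- **(AO)** The entries of $\mathbf P$ are positive and its dominant eigenvalue satisfies $\pi>1$.
- **(AG)** The pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$ are i.i.d. centered Gaussian vectors with variances $\sigma^2$ and covariance $\rho$, where $|\rho|<\sigma^2$. They are independent of $X_1$, and $\mathbb EX_1^8<\infty$.
- **(AI)** The sequence $(\delta_k)$ is independent of $(X_1,(\varepsilon_k))$.

The laws of $X_1$ and $(\delta_k)$ are fixed, and the parameter is $\theta=(a,b,c,d,\sigma^2,\rho)$. Complete trees are included, with $\pi=2$.

We use the following classical facts, valid for either type of founder (Kesten and Stigum, 1966). One has $\mathbb E|\mathbb G_n^*|\le C\pi^n$ and $\mathbb P(\overline{\mathcal E})>0$, and $\pi^{-n}|\mathbb G_n^*|$ converges a.s. to a limit that is positive on $\overline{\mathcal E}$. Splitting pairs at their last common ancestor gives
$$\mathbb E\,\#\{(k,l)\in(\mathbb G_n^*)^2:\ell(k,l)=r\}\le C\pi^{n-r}\pi^{2r}=C\pi^{n+r}.\tag2$$

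Call two sequences $(\theta_n)$ and $(\theta_n')$ *indistinguishable* if
$$\sup_F\big|\mathbb E_{\theta_n}F(\mathcal S_n)-\mathbb E_{\theta_n'}F(\mathcal S_n)\big|\to0,$$
where $F$ ranges over measurable functions with $|F|\le1$ and $F(\emptyset)=0$. The events $\{\mathbb G_n^*\ne\emptyset\}$ decrease to $\overline{\mathcal E}$. Hence this says that the total variation distance between the two laws of $\mathcal S_n$ under $\mathbb P_{\overline{\mathcal E}}$ tends to zero. The sum of the two error probabilities of any test based on $\mathcal S_n$ then tends to one.

### 3.2. Displacement of an unordered sample

The constants in this subsection are universal.

**Lemma 3.1.** *Let $\lambda$ be the uniform law on a bounded interval $I$, and $\|\cdot\|$ the norm of $L^2(\lambda)$. Let $q_1,\dots,q_N$ be probability measures whose densities with respect to $\lambda$ lie in $[1/2,2]$. Let $g_1,\dots,g_N$ be $\lambda$-centered functions bounded by $\Gamma$. For every symmetric measurable $F:I^N\to[-1,1]$,*
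$$\Big|\sum_i\int F\,d\Big(g_i\lambda\otimes\bigotimes_{l\ne i}q_l\Big)\Big|\le C\Big(N^{-1/2}\Big\|\sum_ig_i\Big\|+\Gamma\Big).$$

*Proof.* By symmetry of $F$, the order of the factors is irrelevant. Let $g,\tilde g$ be centered. Consider the product of $g\lambda$ with probability measures, $s$ of which equal $\lambda$. In the integral of $F$ we may replace $g(x_1)$ by the average of $g$ over these $s+1$ coordinates. By Cauchy–Schwarz, the modulus of the integral is at most $\|g\|/\sqrt{s+1}$.

For a product containing both $g\lambda$ and $\tilde g\lambda$, we average $g(x_l)\tilde g(x_{l'})$ over the pairs $l\ne l'$ among $s+2$ coordinates. The average has squared norm
$$\frac{\|g\|^2\|\tilde g\|^2+\langle g,\tilde g\rangle^2}{(s+1)(s+2)},$$
so the modulus of the integral is at most $\sqrt2\,\|g\|\|\tilde g\|/(s+1)$.

Each $q_l$ is the average of $\lambda$ and another probability measure. A product of $N'$ of the $q_l$ is therefore a mixture of products with $s$ factors $\lambda$, where $s$ is binomial $(N',1/2)$. Moreover $\mathbb E(s+1)^{-1}\le2/(N'+1)$.

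Now write $q_1=q_i+(q_1-q_i)$ in the $i$-th term of the statement. Up to the order of the factors, the measure being integrated becomes
$$\Big(\sum_ig_i\Big)\lambda\otimes\bigotimes_{l\ge2}q_l+\sum_{i\ge2}g_i\lambda\otimes(q_1-q_i)\otimes\bigotimes_{l\ne1,i}q_l.$$
The first term contributes at most $\sqrt{2/N}\,\|\sum_ig_i\|$, and each of the others at most $C\Gamma/(N-1)$. $\square$

**Lemma 3.2.** *Let $F:\mathbb R^N\to[-1,1]$ be symmetric and measurable, and set $G(y)=\mathbb EF(y+\xi)$ with $\xi\sim\mathcal N(0,I_N)$. Let $L\ge1$ be an integer, $y\in[-L,L]^N$ and $u\in[-\eta,\eta]^N$. Set*
$$M(x)=\sum_i\varphi(x-y_i),\qquad\Phi(x)=\sum_iu_i\varphi(x-y_i).$$
*Then*
$$|u\cdot\nabla G(y)|\le CL^3\bigg[\eta+\Big(\int_{-3L}^{3L}\frac{\Phi^2+\Phi'^2}{M}\Big)^{1/2}\bigg]+4N\eta\,\varphi(L).$$

*Proof.* With $\varphi_i=\varphi(\cdot-y_i)$,
$$u\cdot\nabla G(y)=-\sum_iu_i\int F(x)\,\varphi_i'(x_i)\prod_{l\ne i}\varphi_l(x_l)\,dx.$$
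Let $h=1/(16L)$. Put $\psi_j(x)=(1-|x/h-j|)_+$ for integers $|j|\le32L^2$, and $\psi_\infty=1-\sum_j\psi_j$. We split
$$\varphi_i'=\sum_j(\psi_j\varphi_i)'+(\psi_\infty\varphi_i)'.$$
Since $\psi_\infty$ vanishes on $[-2L,2L]$, the last function has $L^1$ norm at most $4\varphi(L)$. This gives the last term of the bound.

Fix $j$. The support $I\subset[-3L,3L]$ of $\psi_j$ has length $2h$, and $|(\log\varphi_i)'|\le4L$ on $I$. So each $\varphi_i$, and also $M$, varies on $I$ by a factor at most $e^{1/2}<2$.

Let $p_i=\int_I\varphi_i$, let $q_i$ be the law $\varphi_i(x)dx$ conditioned on $I$, and put $g_i=-2hu_i(\psi_j\varphi_i)'/p_i$. The function $g_i$ is centered because $\psi_j$ vanishes at both ends of $I$. The hypotheses of Lemma 3.1 thus hold with $\Gamma=2\eta(h^{-1}+4L)=40L\eta$.

Split every $\varphi_l$ into its restrictions to $I$ and to its complement. The contribution of $\psi_j$ becomes
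$$\mathbb E\sum_{i\in J}\int F_J\,d\Big(g_i\lambda\otimes\bigotimes_{l\in J\setminus\{i\}}q_l\Big).$$
Here the random set $J$ contains each $i$ independently with probability $p_i$. The function $F_J$ is obtained by integrating out the coordinates $l\notin J$, conditioned to lie outside $I$. It is symmetric and bounded by $1$.

Let $\bar p=\sum_ip_i=\int_IM\ge h\sup_IM$. We have
$$\mathbb E\frac{\mathbf 1_{\{J\ne\emptyset\}}}{|J|}\le2\int_0^1\mathbb E\,x^{|J|}\,dx\le\frac2{\bar p},\qquad 
\mathbb E\Big\|\sum_{i\in J}g_i\Big\|^2\le\Big\|\sum_ip_ig_i\Big\|^2+\bar p\,\Gamma^2.$$
Also $\sum_ip_ig_i=-2h(\psi_j\Phi)'$ has squared norm at most $4h^{-1}\int_I(\Phi^2+\Phi'^2)$. By Lemma 3.1 and Cauchy–Schwarz, the contribution of $\psi_j$ is at most
$$CL\bigg[\eta+\Big(\int_I\frac{\Phi^2+\Phi'^2}M\Big)^{1/2}\bigg].$$
There are $O(L^2)$ intervals, and almost every point lies in at most two of them. Summing with Cauchy–Schwarz ends the proof. $\square$

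### 3.3. Lower bound

**Theorem 3.3.** *Assume **(AO)**, **(AG)** and **(AI)**. Fix $a$, $\sigma^2$, $\rho$ and $0<|b|<1$. If*
$$|a_n-a|+|c_n-a|=o(|b|^n),\qquad|b_n-b|+|d_n-b|=o(b^{2n}),$$
*then $(a_n,b_n,c_n,d_n,\sigma^2,\rho)$ and $(a,b,a,b,\sigma^2,\rho)$ are indistinguishable.*

*Proof.* By conditioning and dominated convergence, we may take $X_1$ deterministic. An affine change of variable, which preserves the hypotheses, reduces the problem to $a=0$ and $\sigma^2-|\rho|=2$. Choose positive numbers $\omega_n\to0$ such that
$$|a_n|+|c_n|\le\omega_n|b|^n,\qquad|b_n-b|+|d_n-b|\le\omega_nb^{2n}.$$
Set
$$v=\frac{\sigma^2}{1-b^2}>2,\qquad K=\min\{i\ge1:\pi b^{2i}\le1\}.$$
The estimates below hold for $n$ large, uniformly in the interpolation parameter $t\in[0,1]$ and in the function $F$.

**Step 1: interpolation.** Let $X(t)$ solve (1) with coefficients
$$\big(ta_n,\ b+t(b_n-b),\ tc_n,\ b+t(d_n-b)\big),$$
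using the same noise for all $t$. For $k\in\mathbb G_n$ we can write $\varepsilon_k=\varepsilon_k'+\xi_k$, where $\varepsilon'$ is Gaussian and the $\xi_k$ are i.i.d. $\mathcal N(0,1)$, independent of $\varepsilon'$, of the earlier noise and of $\delta$. Put $Y_k=X_k(t)-\xi_k$. A dot denotes $\partial_t$.

Let $\Pi_{k,g}$ be the product of the slopes used to generate $k_{g+1},\dots,k_n$. Let $a_{(k)}$ be $a_n$ for even $k$ and $c_n$ for odd $k$. Then
$$X_k(t)=\Pi_{k,0}X_1+\sum_{g=1}^n\Pi_{k,g}\big(ta_{(k_g)}+\varepsilon_{k_g}\big).$$
We have $\Pi_{k,g}=b^{n-g}$ at $t=0$, and
$$\tfrac12\le\Pi_{k,g}/b^{n-g}\le2,\qquad|\dot\Pi_{k,g}|\le C\omega_nb^{2n}(n-g)|b|^{n-g}.\tag3$$
Consequently the Gaussian vector $(Y,\dot Y)$ satisfies
$$|\mathbb EY_k|\le C|b|^n,\quad|\operatorname{Var}Y_k-(v-1)|\le Cb^{2n},\quad|\operatorname{Cov}(Y_k,Y_l)|\le Cb^{2\ell(k,l)},\tag4$$
$$|\mathbb E\dot Y_k|\le C\omega_n|b|^n,\qquad(\operatorname{Var}\dot Y_k)^{1/2}\le C\omega_nb^{2n}.\tag5$$

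**Step 2: Hermite moments.** For a family $u=(u_k)_{k\in\mathbb G_n}$, define
$$T_i(u)=\sum_{k\in\mathbb G_n^*}u_kH_i(Y_k;v-1),\qquad\Phi_u(x)=\sum_{k\in\mathbb G_n^*}u_k\varphi(x-Y_k).$$
Let $f$ be the density of $\mathcal N(0,v)$. Since $\int\Phi_uH_i(\cdot\,;v)=T_i(u)$, we have in $L^2(dx/f)$
$$\Phi_u=f\sum_{i\ge0}\frac{T_i(u)}{i!\,v^i}H_i(\cdot\,;v).\tag6$$
Let $\Phi_u^+$ be the sum of the terms $i\ge K$, and write $\|g\|_*^2=\int(g^2+g'^2)/f$. Parseval's identity, applied to $\Phi_u^+$ and after an integration by parts to its derivative, gives
$$\|\Phi_u^+\|_*^2=\sum_{i\ge K}\Big(1+\frac{i+1}v\Big)\frac{T_i(u)^2}{i!\,v^i}.\tag7$$

Call $u$ *admissible* if $(u,Y)$ is a possibly degenerate Gaussian vector independent of $\delta$, with $|\mathbb Eu_k|\le1$ and $\operatorname{Var}u_k\le b^{2n}$. We claim that, uniformly in admissible $u$,
$$\mathbb E\,T_i(u)^2\le C(\pi|b|^i)^{2n}\quad(0\le i<K),\qquad\mathbb E\|\Phi_u^+\|_*^2\le Cn\pi^n.\tag8$$

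Fix $k,l$. For complex $z,z'$, put $Z=zY_k+z'Y_l$. With the covariance extended bilinearly, the Gaussian shift formula reads
$$\mathbb E[u_ku_le^Z]=\Big[\operatorname{Cov}(u_k,u_l)+\big(\mathbb Eu_k+\operatorname{Cov}(u_k,Z)\big)\big(\mathbb Eu_l+\operatorname{Cov}(u_l,Z)\big)\Big]\mathbb Ee^Z.$$
Let $q=|\operatorname{Cov}(Y_k,Y_l)|+C_1b^{2n}$, with $C_1\ge1$ a large constant. By (4) and $2|z||b|^n\le1+|z|^2b^{2n}$, we get for $|z|=|z'|$
$$\big|\mathbb E\big[u_ku_le^{Z-(z^2+z'^2)(v-1)/2}\big]\big|\le C(1+|z|^2b^{2n})e^{q|z|^2}.$$
Apply Cauchy's estimate to the coefficient of $(zz')^i$, with $|z|^2=(i+1)/q$. As $i!\le(i+1)^{i+1}e^{-i}$, we obtain, with $C$ independent of $i$,
$$\big|\mathbb E[u_ku_lH_i(Y_k;v-1)H_i(Y_l;v-1)]\big|\le C(i+1)^2\,i!\,q^i.$$

By (4), $q\le\min(v-\frac12,\,Cb^{2\ell(k,l)})$. We sum over $k,l$ using (2). For $i<K$ we have $\pi b^{2i}>1$, so $\sum_{r\le n}\pi^{n+r}b^{2ri}\le C(\pi|b|^i)^{2n}$. This is the first part of (8). For $i\ge K$ we use $q^i\le C(v-\frac12)^ib^{2K\ell(k,l)}$ and $\pi b^{2K}\le1$, which give
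$$\mathbb E\,T_i(u)^2\le C(i+1)^2\,i!\,(v-\tfrac12)^i\,n\pi^n.$$
Inserting this in (7) proves the second part.

**Step 3: moving early ancestors.** Fix $m\ge1$, on which constants may now depend. For $j\in\mathbb G_m$, let $\partial_j$ be the derivative with respect to $\varepsilon_j$, and put
$$w^j_k=\partial_jY_k=\Pi_{k,m}\mathbf 1_{\{k_m=j\}}.$$
This family is deterministic. By (3), $|w_k^j|\le C|b|^n$ and $|\dot w_k^j|\le C\omega_n|b|^n$. Define $A\in\mathbb R^K$ and the $K\times2^m$ matrix $B$ by
$$A_i=(\pi b^i)^{-n}T_{i-1}(\dot Y),\qquad B_{ij}=(\pi b^i)^{-n}T_{i-1}(w^j).$$
With coordinatewise products of families and $T_{-1}=0$,
$$\dot B_{ij}=\partial_jA_i=(\pi b^i)^{-n}\big[T_{i-1}(\dot w^j)+(i-1)T_{i-2}(w^j\dot Y)\big],$$
$$\partial_{j'}B_{ij}=(\pi b^i)^{-n}(i-1)T_{i-2}(w^jw^{j'}).$$
By (5), each of the following is a bounded multiple of an admissible family:
$$\frac{\dot Y}{\omega_n|b|^n},\qquad\frac{w^j}{|b|^n},\qquad\frac{\dot w^j}{\omega_n|b|^n},\qquad\frac{w^j\dot Y}{\omega_nb^{2n}},\qquad\frac{w^jw^{j'}}{b^{2n}}.$$
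So (8) gives, in $L^2(\mathbb P)$,
$$\|A\|_2+\|\partial_jA\|_2+\|\dot B\|_2\le C\omega_n,\qquad\|B\|_2+\|\partial_jB\|_2\le C.\tag9$$

Fix $\iota>0$. We show that there are $m$ and a compact set $\mathcal K$ of matrices of rank $K$ such that, at $t=0$ and for large $n$,
$$\mathbb P(B\in\mathcal K)\ge\mathbb P(\overline{\mathcal E})-3\iota.\tag{10}$$

Let $W_{n,j}=\pi^{-n}\#\{k\in\mathbb G_n^*:k_m=j\}$. Given $\mathbb T_m^*$, the limits $\lim_nW_{n,j}$, $j\in\mathbb G_m^*$, are independent. Each is positive with a probability bounded away from zero. Also $|\mathbb G_m^*|\to\infty$ on $\overline{\mathcal E}$. We can therefore choose $m$ and $\tau>0$ so that, for large $n$, at least $K$ of the $W_{n,j}$ exceed $\tau$ with probability at least $\mathbb P(\overline{\mathcal E})-\iota$. On this event, which depends only on $\delta$, let $j_1<\dots<j_K$ be the first such cells.

By Gaussian regression, we can write $\varepsilon_j=j\zeta+\varepsilon_j^\perp$ for $j\in\mathbb G_m$, where $\zeta$ is a nondegenerate normal variable independent of $\varepsilon^\perp$. Condition on $\delta$, on $\varepsilon^\perp$ and on the noise of the other generations. At $t=0$, $Y_k$ then equals $b^{n-m}k_m\zeta$ plus a constant. Thus $B_{ij}$ is a polynomial in $\zeta$ of degree at most $i-1$, and its coefficient of $\zeta^{i-1}$ is $b^{-mi}j^{i-1}W_{n,j}$.

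By Vandermonde's formula, the minor of $B$ on the columns $j_1,\dots,j_K$ has degree $D=K(K-1)/2$ and leading coefficient
$$b^{-mK(K+1)/2}\prod_pW_{n,j_p}\prod_{p<p'}(j_{p'}-j_p).$$
This coefficient has modulus at least $\tau^K$. So the minor has modulus at least $\tau^Kx^D$ unless $\zeta$ lies within $x$ of one of its $D$ roots. The latter has probability at most $CDx\le\iota$ for small $x>0$. Finally, by (9), $B$ stays in a fixed ball except with probability $\iota$. This proves (10).

**Step 4: integration by parts.** Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $\mathcal K$, and compactly supported in the open set of matrices of rank $K$. The map $\Lambda(B)=\chi(B)B^\top(BB^\top)^{-1}$, extended by zero, is smooth with compact support. Put
$$V=\Lambda(B)A,\qquad U=\chi(B)\dot Y-\sum_{j\in\mathbb G_m}V_jw^j.$$
Since $BV=\chi(B)A$, we have the exact cancellation
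$$T_i(U)=0\qquad(0\le i<K).\tag{11}$$

Let $|F|\le1$ and $F(\emptyset)=0$. Given $\delta$, regard $F$ as a symmetric function of the coordinates in $\mathbb G_n^*$, and define $G$ as in Lemma 3.2. The expectation of $F(\mathcal S_n)$ for the process $X(t)$ is $\mathbb EG(Y)$. The function $G$ is smooth, with $|G|\le1$ and $|\nabla G|\le1$ in Euclidean norm. Given $\delta$, the entries of $Y,A,B$ are polynomials in $t$ and the noise. We may therefore differentiate under the expectation:
$$\frac d{dt}\mathbb E[\chi(B)G(Y)]=\mathbb E[G(Y)\,\partial_t\chi(B)]+\sum_j\mathbb E\big[V_j\,\partial_j(G(Y))\big]+\mathbb E[U\cdot\nabla G(Y)].\tag{12}$$

The first term is $O(\omega_n)$ by (9). Let $\Sigma$ be the covariance matrix of $\boldsymbol\varepsilon=(\varepsilon_j)_{j\in\mathbb G_m}$. Gaussian integration by parts gives
$$\mathbb E\big[V_j\,\partial_j(G(Y))\big]=\mathbb E\big[G(Y)\big(V_j(\Sigma^{-1}\boldsymbol\varepsilon)_j-\partial_jV_j\big)\big].$$
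We have $|V|\le C|A|$ and $|\partial_jV|\le C(|\partial_jB||A|+|\partial_jA|)$. By (9) and Cauchy–Schwarz, the second term of (12) is also $O(\omega_n)$.

**Step 5: the remaining displacement.** Let $\eta=\max_{k\in\mathbb G_n}|U_k|$. By (5), (9) and the usual bound on the maximum of $2^n$ Gaussian variables, $\|\eta\|_2\le C|b|^n$.

The event $\max_k|Y_k|>n$ has probability at most $2^{n+1}e^{-n^2/C}$, and $|U\cdot\nabla G|\le2^{n/2}\eta$ always holds. This event thus contributes $o(|b|^n)$ to the third term of (12). Also $U=0$ when $\chi(B)=0$. It remains to treat the event
$$\Omega=\{\max_k|Y_k|\le n,\ \chi(B)>0\}.$$
There we apply Lemma 3.2 with $L=n$, $y=Y$ and $u=U$.

We first bound $M$ from below. The family $w=b^{m-n}\sum_jw^j$ takes values in $[1/2,2]$, so $2M\ge\Phi_w$. For $i<K$,
$$T_i(w)=b^m(\pi b^i)^n\sum_jB_{i+1,j}.$$
On the support of $\chi$, the matrix $B$ is bounded and its first row is bounded away from zero. Moreover $b^mB_{1j}\ge0$ for all $j$. Hence, on $\Omega$, we have $T_0(w)\ge2\tau_0\pi^n$ for a constant $\tau_0>0$, and $|T_i(w)|\le C\pi^n|b|^n$ for $1\le i<K$. Put $M_0=\tau_0\pi^nf$. Since $n^K|b|^n\to0$, (6) gives
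$$2M\ge M_0-|\Phi_w^+|\quad\text{on }[-3n,3n].$$

At a point of this interval where $M<M_0/4$, it follows that $|\Phi_w^+|\ge M_0/2$, and so $M\le(\Phi_w^+)^2/M_0$. At such points we use the trivial bound $\Phi_U^2+\Phi_U'^2\le17n^2\eta^2M^2$. At the other points we use $1/M\le4/M_0$. Therefore, on $\Omega$,
$$\Big(\int_{-3n}^{3n}\frac{\Phi_U^2+\Phi_U'^2}M\Big)^{1/2}\le C\pi^{-n/2}\big(\|\Phi_U\|_*+n\eta\|\Phi_w^+\|_*\big).\tag{13}$$

By (11),
$$\Phi_U=\Phi_U^+=\chi(B)\Phi_{\dot Y}^+-\sum_jV_j\Phi_{w^j}^+.$$
So (8), (9) and Cauchy–Schwarz bound the expectation of the right side of (13) by $Cn^{3/2}|b|^n$. Lemma 3.2 now yields
$$\mathbb E|U\cdot\nabla G(Y)|\le Cn^5|b|^n.$$

**Step 6: conclusion.** Integrating (12), the values of $\mathbb E[\chi(B)G(Y)]$ at $t=0$ and $t=1$ differ by $o(1)$. By (9) and (10), $\mathbb E\chi(B)\ge\mathbb P(\overline{\mathcal E})-3\iota-C\omega_n$ for every $t$. Both $\chi(B)$ and $G(Y)$ vanish when $\mathbb G_n^*$ is empty, so
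$$\big|\mathbb E[(1-\chi(B))G(Y)]\big|\le\mathbb P(\mathbb G_n^*\neq\emptyset)-\mathbb E\chi(B)\le3\iota+o(1).$$
The values of $\mathbb EG(Y)$ at $t=0$ and $t=1$ thus differ by at most $6\iota+o(1)$, uniformly in $F$. Since $\iota$ is arbitrary, the theorem follows. $\square$

## 4. Detectable asymmetry

### 4.1. Model and assumptions

We now add the assumption that the observation process treats both types alike.

- **(AS)** $p^{(0)}=p^{(1)}$ and $p^{(0)}(1,0)=p^{(0)}(0,1)$.

All entries of $\mathbf P$ then equal $\pi/2$. Fix $0<\gamma<1$ and $R\ge2/\gamma$. Let $\Theta$ be the set of parameters such that
$$|a|,|c|\le R,\qquad|b|,|d|\le\gamma,\qquad|b+d|\ge1/R,\qquad1/R\le\sigma^2\pm\rho\le R.$$
Constants are now uniform over $\Theta$. We measure the distances to $\mathbf H_0^f$ and $\mathbf H_0^c$ by
$$D^f(\theta)=\Big|\frac a{1-b}-\frac c{1-d}\Big|,\qquad D^c(\theta)=D^f(\theta)+|b-d|^{1/2}.$$
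Define
$$r_n=\Big(\sum_{g=0}^n\gamma^{8(n-g)}\pi^{-g}\Big)^{1/8}\asymp\begin{cases}\pi^{-n/8}&\text{if }\pi\gamma^8<1,\\ n^{1/8}\pi^{-n/8}&\text{if }\pi\gamma^8=1,\\ \gamma^n&\text{if }\pi\gamma^8>1.\end{cases}$$

We shall use the coordinates
$$\bar b=\frac{b+d}2,\quad\beta=\frac{b-d}2,\quad\mu=\frac{a+c}{2-b-d},\quad\alpha=\frac{a-c}2+\beta\mu,\quad\Delta=|\alpha|+|\beta|^{1/2}.$$
The two fixed points are $\mu+\alpha/(1-b)$ and $\mu-\alpha/(1-d)$. Hence $D^f\asymp|\alpha|$ and $D^c\asymp\Delta$.

Our statistics are translation invariant, so we subtract $\mu$ from all the $X_k$. Along a uniformly chosen line of descent, the trait is then the Markov chain
$$x\longmapsto\bar bx+\varsigma(\alpha+\beta x)+\varepsilon,\tag{14}$$
where $\varsigma$ is a uniform sign independent of $\varepsilon\sim\mathcal N(0,\sigma^2)$. These random maps contract by a factor at most $\gamma$. So $\sup_k\mathbb EX_k^8\le C$, and the chain has an invariant law $\nu$, which is centered and has all moments. Let $v$ be its variance and $\kappa_3,\kappa_4$ its third and fourth cumulants.

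### 4.2. Asymmetry tests

**Lemma 4.1.** *On $\Theta$, one has $|\kappa_3|\le C\Delta^3$ and $|\kappa_4|\le C\Delta^4$. Moreover, for some constant $\tau>0$:*

*(i) $\kappa_4\le-\tau\Delta^4$ or $|\kappa_3|\ge\tau|\alpha|\Delta^2$;*

*(ii) if $|\alpha|\le\tau\Delta$, then $\kappa_4\ge\tau\Delta^4$.*

*Proof.* Put $\lambda_i=(b^i+d^i)/2$. Taking moments in (14) under $\nu$ gives
$$(1-\lambda_2)v=\alpha^2+\sigma^2,\qquad(1-\lambda_3)\kappa_3=6\bar bv\alpha\beta,$$
$$(1-\lambda_4)\kappa_4=12\bar b^2v^2\beta^2-2\alpha^4+4\alpha\beta(3\bar b^2+\beta^2)\kappa_3.$$
On $\Theta$, $\Delta$ is bounded, and $v$, $|\bar b|$ and $1-\lambda_i$ are bounded above and away from zero. Hence
$$|\kappa_3|\asymp|\alpha\beta|,\qquad(1-\lambda_4)\kappa_4=-2\alpha^4+\beta^2\big(12\bar b^2v^2+O(\alpha^2)\big).$$
The upper bounds follow.

If $|\beta|$ is at most a small enough multiple of $\alpha^2$, then $(1-\lambda_4)\kappa_4\le-\alpha^4$ and $\Delta\le2|\alpha|$. Otherwise $\Delta^2\le C|\beta|$. This proves (i).

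If $|\alpha|\le\tau\Delta$ with $\tau$ small, the factor multiplying $\beta^2$ is bounded below by a positive constant. Also $\beta^2\ge(\Delta/2)^4$ and $\alpha^4\le\tau^4\Delta^4$. This proves (ii). $\square$

Let $\hat\kappa_{3,n}$ and $\hat\kappa_{4,n}$ be the third and fourth cumulants of the empirical distribution of $\mathcal S_n$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to $\mathbb P_{\overline{\mathcal E}}$.

**Lemma 4.2.** *Under **(AS)**, for $i=3,4$ and uniformly over $\Theta$,*
$$\hat\kappa_{i,n}-\kappa_i=O_{\mathbb P}\big(r_n(\Delta+r_n)^{i-1}\big).$$

*Proof.* Write $H_i=H_i(\cdot\,;v)$. For $i=1,\dots,4$, the means $\nu(H_i)$ are $0,0,\kappa_3,\kappa_4$. Let $\mathcal Q$ be the transition operator of (14), and $b_\varsigma=\bar b+\varsigma\beta$. Since $v-\sigma^2=b_\varsigma^2v+\alpha^2-2\varsigma\bar b\beta v$, the generating function gives
$$\mathcal QH_i=\sum_{l=0}^iQ_{il}H_l,\qquad Q_{il}=\binom il\,\mathbb E\big[b_\varsigma^l\,H_{i-l}(\varsigma\alpha;\alpha^2-2\varsigma\bar b\beta v)\big].$$
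In particular $|Q_{ii}|\le\gamma^i$ and $|Q_{il}|\le C\Delta^{i-l}$.

Let $\mathbf h=(H_i-\nu(H_i))_{1\le i\le4}$, and let $Q$ be the lower triangular matrix $(Q_{il})_{1\le l\le i\le4}$. The invariance of $\nu$ gives $\mathcal Q\mathbf h=Q\mathbf h$. For $i>l$,
$$(Q^g)_{il}=\sum_{s<g}Q_{ii}^{\,g-1-s}\sum_{l\le l'<i}Q_{il'}(Q^s)_{l'l}.$$
An induction on $i$ therefore shows that $|(Q^g)_{il}|\le C\Delta^{i-l}\gamma^{lg}$.

Put $Z(g)=\pi^{-g}\sum_{k\in\mathbb G_g^*}\mathbf h(X_k)$. By **(AS)**, the vectors $Z(g)-QZ(g-1)$ are martingale differences. Each is a sum of conditionally independent centered terms, one for each mother $k\in\mathbb G_{g-1}^*$, with conditional second moment at most $C\pi^{-2g}(1+X_k^8)$. By **(AI)**, its second moment is at most $C\pi^{-g}$. Orthogonality gives
$$\mathbb EZ_i(n)^2\le C\sum_{l=1}^i\Delta^{2(i-l)}\sum_{g=0}^n\gamma^{2l(n-g)}\pi^{-g}\le C\sum_{l=1}^i\Delta^{2(i-l)}r_n^{2l}.$$
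Indeed, the inner sum equals $r_n^8$ for $l=4$, and for $l\le3$ its $g$-th term is at most $r_n^{2l}\pi^{-g/4}$.

Since $\pi^n/|\mathbb G_n^*|=O_{\mathbb P}(1)$, the empirical mean $m_i$ of $H_i$ satisfies
$$m_i-\nu(H_i)=O_{\mathbb P}\big(r_n(\Delta+r_n)^{i-1}\big).$$
Taking the logarithm of the empirical generating function gives
$$\hat\kappa_{3,n}=m_3-3m_1m_2+2m_1^3,\qquad\hat\kappa_{4,n}=m_4-4m_1m_3-3m_2^2+12m_1^2m_2-6m_1^4.$$
Together with $|\kappa_3|\le C\Delta^3$, this proves the lemma. $\square$

Given a threshold $t_n>0$, we define two tests.

- Reject $\mathbf H_0^c$ if $|\hat\kappa_{3,n}|>t_n^3$ or $|\hat\kappa_{4,n}|>t_n^4$.
- Reject $\mathbf H_0^f$ if $\hat\kappa_{4,n}<-t_n^4$ or $|\hat\kappa_{3,n}|>t_n\big(t_n^2+|\hat\kappa_{4,n}|^{1/2}\big)$.

For $x\in\{c,f\}$ and $s>0$, the risk of a test $T$ of $\mathbf H_0^x$ is
$$\mathcal R^x(T,s)=\sup_{\theta\in\Theta,\ D^x(\theta)=0}\mathbb P_{\overline{\mathcal E}}(T\text{ rejects})+\sup_{\theta\in\Theta,\ D^x(\theta)\ge s}\mathbb P_{\overline{\mathcal E}}(T\text{ accepts}).$$

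**Theorem 4.3.** *Assume **(AO)**, **(AG)**, **(AI)** and **(AS)**. If $s_n/r_n\to\infty$ and $t_n=\sqrt{s_nr_n}$, the risks of both tests at separation $s_n$ tend to zero.*

*Proof.* It suffices to consider an arbitrary sequence of parameters, and we may pass to subsequences.

Under $\mathbf H_0^c$ we have $\Delta=0$, so $\hat\kappa_{i,n}=O_{\mathbb P}(r_n^i)=o_{\mathbb P}(t_n^i)$. If $D^c\ge s_n$, then $t_n=o(\Delta)$ and $\hat\kappa_{i,n}=\kappa_i+o_{\mathbb P}(\Delta^i)$. Lemma 4.1 gives $|\kappa_4|\ge\tau\Delta^4$ or $|\kappa_3|\ge\tau^2\Delta^3$. This settles the first test.

Under $\mathbf H_0^f$ we have $\alpha=0$, so $\kappa_3=0$ and $\kappa_4\ge\tau\Delta^4$. If $\Delta=O(r_n)$, then again $\hat\kappa_{i,n}=o_{\mathbb P}(t_n^i)$. If $\Delta/r_n\to\infty$, then $\hat\kappa_{4,n}\ge\tau\Delta^4/2$ with probability tending to one, while $\hat\kappa_{3,n}=o_{\mathbb P}(t_n\Delta^2)$. In both cases the probability of rejection tends to zero.

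Finally, if $D^f\ge s_n$, then $t_n=o(|\alpha|)$, and we use Lemma 4.1(i). If $\kappa_4\le-\tau\Delta^4$, the first rejection condition holds with probability tending to one. Otherwise $|\hat\kappa_{3,n}|\ge(\tau-o_{\mathbb P}(1))|\alpha|\Delta^2$, whereas the threshold in the second condition is $O_{\mathbb P}(t_n\Delta^2)$. $\square$

### 4.3. Optimality of the tests

When $\pi\gamma^8<1$, we need a second lower bound. It adapts to the tree the usual moment matching for normal mixtures.

**Lemma 4.4.** *Assume **(AS)** and fix $|\bar b|<1$. If $\pi^n(\alpha_n^8+\alpha_n^2\beta_n^2+\beta_n^4)\to0$, then*
$$\theta_n=(\alpha_n,\bar b+\beta_n,-\alpha_n,\bar b-\beta_n,1,0)\quad\text{and}\quad\theta_n'=(0,\bar b,0,\bar b,1+\alpha_n^2,-\alpha_n^2)$$
*are indistinguishable.*

*Proof.* Under $\theta_n$, exchange the two subtrees of every cell independently with probability $1/2$. This does not change the snapshot. By **(AS)**, the relabelled observation process has the law of $\delta$ and is independent of the relabelled traits.

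Given a mother with value $x$, the half-sum and half-difference of her daughters are now independent under both parameters. The half-sum has the same law in both cases. Put $y=\alpha_n+\beta_nx$ and $w=\frac12+\alpha_n^2$. The two laws of the half-difference are
$$\tfrac12\mathcal N(y,\tfrac12)+\tfrac12\mathcal N(-y,\tfrac12)\qquad\text{and}\qquad\mathcal N(0,w).$$
Their Kullback–Leibler divergence is at most their chi-square divergence. By Parseval's identity, the latter equals
$$\sum_{i\ge1}\frac{H_{2i}(y;\alpha_n^2)^2}{(2i)!\,w^{2i}}.$$

Let $z=\max(|y|,|\alpha_n|)$. We have $H_j(y;\alpha_n^2)=\mathbb E(y+\sqrt{-1}\,\alpha_n\xi)^j$ with $\xi$ standard normal, so $|H_j(y;\alpha_n^2)|\le(Cz)^j\sqrt{j!}$. When $z$ is below a small constant, the Kullback–Leibler divergence is therefore at most
$$C\big((y^2-\alpha_n^2)^2+z^8\big).$$
For larger $z$ the same bound holds, since by convexity the divergence is at most $C(1+y^2)$. Averaging over the value of the mother gives $C(\alpha_n^8+\alpha_n^2\beta_n^2+\beta_n^4)$.

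Now reveal $\delta$, $X_1$ and both daughters of each cell of $\mathbb T_{n-1}^*$ in the relabelled tree. These data determine $\mathcal S_n$. By the chain rule and $\mathbb E|\mathbb T_{n-1}^*|\le C\pi^n$, the divergence between their two laws tends to zero. Pinsker's inequality concludes. $\square$

**Theorem 4.5.** *Assume **(AO)**, **(AG)**, **(AI)** and **(AS)**. If $0<s_n=o\big(\max(\gamma^n,\pi^{-n/8})\big)$, then for $x\in\{c,f\}$,*
$$\inf_T\mathcal R^x(T,s_n)\to1,$$
*where the infimum is over all tests based on $\mathcal S_n$. This remains true if the alternatives are restricted to $b=d$. For $x=c$, it also remains true if they are instead restricted to have equal fixed points.*

*Proof.* If $\pi\gamma^8\ge1$, apply Theorem 3.3 to the null parameter $(0,\gamma,0,\gamma,1,0)$ and to the alternative
$$(s_n,\gamma,0,\gamma,1,0)\qquad\text{or}\qquad(0,\gamma,0,\gamma-s_n^2,1,0).$$
If $\pi\gamma^8<1$, apply Lemma 4.4 with $\bar b=\gamma/2$ and $(\alpha_n,\beta_n)=(s_n,0)$ or $(0,s_n^2)$.

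All these parameters lie in $\Theta$ for large $n$. In each regime, the first alternative has $b=d$ and $D^c=D^f\ge s_n$. The second has $D^f=0$ and $D^c\ge s_n$. $\square$

Thus $r_n$ is the minimax separation rate for both hypotheses whenever $\pi\gamma^8\ne1$. Whether the factor $n^{1/8}$ is necessary at $\pi\gamma^8=1$ is not settled here.

## 5. Application to the design of experiments

The null reproduction law $(0.04,0.08,0.08,0.8)$ in the simulations of de Saporta et al. (2012) satisfies **(AS)**, with $\pi=1.76$. The transition then occurs at $\gamma=\pi^{-1/8}\approx0.93$. Asymptotically, halving the estimation error on the gap between the fixed points takes about $2.5$ more generations when the lineage is tracked. With a snapshot, halving the detectable gap takes about $9.8$ generations below the transition, and about $34$ when $\gamma=0.98$.

A restriction on the noise law, such as **(AG)**, is unavoidable for snapshot tests. Indeed, take $\beta_n=0$ and a fixed $\alpha_n=\alpha\ne0$ in the relabelling used for Lemma 4.4. The relabelled process is a symmetric BAR whose noise is a Gaussian pair plus an independent vector $\pm(\alpha,-\alpha)$. It satisfies the noise assumptions of de Saporta et al. (2012), and its snapshot has exactly the law of that of the asymmetric Gaussian process. Under those assumptions alone, no snapshot test is consistent, even against a fixed difference between the fixed points.
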